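# The period of convexity of Bellman functions in multi-stage stochastic integer programs with random prices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study multi-stage stochastic integer programs in which only the prices are random, the decisions lie in boxes, the state moves along the columns of a fixed integer matrix $A$, and the final state is prescribed. Their Bellman functions need not be convex, but they are convex on the residue classes modulo a suitable integer. Let $M_T(A)$ be the least modulus that serves for every such problem with $T$ stages, whatever the boxes, the prices and the finite Markov chain. We determine its growth for every $A$. Only four behaviours occur: $M_T(A)$ is bounded, $\Theta(T)$, $2^{\Theta(T)}$ or $2^{2^{2^{\Theta(T)}}}$. The case is decided by the rank, the number of columns and the number of column directions of the connected components of $A$. For shipping contracts with firm total quantities, one route has a bounded period with two cargo sizes and a linear one with three. Two producers each linked to three consumers give a triply exponential period, even with a single cargo size.

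**Key-words:** stochastic integer programming, dual dynamic programming, Bellman function, periodic convexity.

## 1 Introduction

Let $(\xi_t)_{0\le t\le T}$ be a Markov chain with finitely many states, and let $(\mathcal F_t)$ be its filtration. The problem under study is

$$
\begin{aligned}
\inf\quad &\mathbb E\Big[\sum_{t=0}^{T-1}c_t(\xi_t)u_t\Big]\\
\text{subject to}\quad & u_t\in\mathfrak U_t \text{ integer and } \mathcal F_t\text{-measurable},\\
&x_{t+1}=x_t+A_tu_t,\qquad x_0=0,\qquad x_T=b\ \text{ almost surely.}
\end{aligned}\tag{1}
$$

We fix a matrix $A=(a_1,\dots,a_n)\in\mathbb Z^{m\times n}$ whose columns are nonzero and distinct up to sign, and we put $\Lambda=A\mathbb Z^n$.

**Assumption 1.1.** *Every column of every $A_t$ is one of the vectors $\pm a_j$, repetitions being allowed. Each $\mathfrak U_t$ is a bounded box with integer vertices, and $b\in\Lambda$.*

This is the commodity contract model of Cen [4], with box constraints and firm total quantities. A column describes one cargo of a given size on a given route. Cen applies dual dynamic programming to this model by replacing each Bellman function with its convex hull. He shows that this is exact for binary states, and that in general accuracy is lost along the backward pass. Binary states are also the basis of the SDDiP method of Zou, Ahmed and Sun [16].

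The running example of [4] suggests another remedy. Its state moves by steps of 2, and its Bellman function is convex on the even states and on the odd states. One may therefore keep a separate family of cuts for each residue class modulo some integer $M$. How large must $M$ be, and must it grow with the horizon?

For deterministic programs, periodicity goes back to the description of value functions by Blair and Jeroslow [3]. Eisenbrand and Rothvoss [5] show that the integer hull has a description that is affine in the right-hand side on each residue class, with a modulus independent of the right-hand side. The closest work is that of Ligthart [10], who proves periodic convexity for separable convex objectives. He also bounds the associated dilation factors for classes of matrices of bounded treedepth, and notes a triply exponential lower bound for bounded dual treedepth. For multi-stage matrices he uses the Graver basis bound of Klein and Reuter [8], whose qualitative form is due to Aschenbrenner and Hemmecke [1]. We therefore do not claim the mere existence of a period as new.

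Klein [7] and Hunkenschröder et al. [6] give lower bounds for two-stage and multi-stage integer programs, using constraint matrices that vary with the scenario. Qu, Yan and Kuo [14] propose a decomposition method that exploits lattices of state shifts. For a scalar state, convexity with a single lot size is classical [2], and so is its failure with several sizes [9].

To our knowledge, the growth of the period has not been studied for a fixed matrix and deterministic constraints. In this article we determine it for every $A$. The *components* of $A$ are the parts of the finest partition of its columns whose linear spans are in direct sum. A component of rank $r$ that has $n$ columns, lying on $d$ distinct lines through the origin, is of exactly one of the following types.

| Type | Condition | Least period for $T$ stages |
|---|---|---|
| 0 | $n\le r+1$ | bounded |
| 1 | $r=1$ and $n\ge3$ | $\Theta(T)$ |
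| 2 | $r\ge2$, $n\ge r+2$, and ($r=2$ or $d=r+1$) | $2^{\Theta(T)}$ |
| 3 | $r\ge3$ and $d\ge r+2$ | $2^{2^{2^{\Theta(T)}}}$ |

Table 1: The four types.

Theorem 5.9 states that the highest type present in $A$ gives the growth. The period is required to serve for all boxes, prices and Markov chains. The instances behind the last two lower bounds have large capacities, and a particular instance may have a much smaller period.

Section 2 defines periods, and Section 3 treats type 0. Section 4 proves the remaining upper bounds, and Section 5 proves the lower bounds. Section 6 applies the classification to liquefied natural gas (LNG) portfolios.

## 2 Dynamic programming and periods

Let $f_{t,j}(\xi,k)$ be the least cost, at stage $t$ and in state $\xi$, of using the copies of $\pm a_j$ with net multiplicity $k$. As a function of $k$, it is convex on a bounded interval of $\mathbb Z$ and equals $+\infty$ elsewhere. From now on a decision is the vector $u\in\mathbb Z^n$ of net multiplicities. For $x\in\Lambda$, the Bellman function satisfies

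$$
Q(t,x,\xi)=\min_{u\in\mathbb Z^n}\Big\{\sum_{j=1}^n f_{t,j}(\xi,u_j)+\mathbb E\big[Q(t+1,x+Au,\xi_{t+1})\mid\xi_t=\xi\big]\Big\},\tag{2}
$$

where $Q(T,x,\xi)$ is $0$ for $x=b$ and $+\infty$ otherwise. Each of these functions is finite at finitely many points.

Conversely, any convex functions $f=f_{t,j}(\xi,\cdot)$ on $\{-K,\dots,K\}$ arise in this way, up to additive constants. Take $K$ binary variables with column $a_j$ and prices $f(i)-f(i-1)$, and $K$ binary variables with column $-a_j$ and prices $f(-i)-f(1-i)$, for $1\le i\le K$. Only the prices depend on $\xi$.

**Definition 2.1.** A function $F:\Lambda\to\mathbb R\cup\{+\infty\}$ is *convex modulo $M$* if $F(x)\le\sum_i\lambda_iF(x^i)$ whenever $x=\sum_i\lambda_ix^i$ is a convex combination of points $x^i\in x+M\Lambda$. A positive integer $M$ is a *period for horizon $T$* if all functions $Q(t,\cdot,\xi)$ of all $T$-stage instances satisfying Assumption 1.1 are convex modulo $M$. The least period is denoted by $M_T(A)$.

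Idle stages can be added to any instance. Hence it suffices to test $t=0$, and a period for one horizon is a period for all shorter ones.

The definition has a direct algorithmic meaning. Suppose that after each application of (2) we take the convex hull separately on each class modulo $M\Lambda$. By backward induction, this recursion returns the true Bellman functions of all $T$-stage instances if and only if $M$ is a period.

**Lemma 2.2.** *Fix the horizon.*

1. *A multiple of a period is a period.*
2. *A period for $A$ is a period for any matrix formed by some of its columns.*
3. *A common period for the components of $A$ is a period for $A$.*

*Proof.* In the first two statements, each new residue class is contained in an old one, and each new instance is an old one. In the third, $\Lambda$ is the direct sum of the lattices of the components. The costs and constraints separate accordingly, so $Q$ is the sum of the Bellman functions of the components. $\square$

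Periods are unaffected by changing the sign of a column or by applying an injective linear map to the span of the columns. In particular, we may assume $\Lambda=\mathbb Z^m$ when convenient.

**Example 2.3.** Take one contract with cargo sizes 2 and 3, so that $A=(2,3)$. At the last stage, let three cargoes of each size be available, at prices 0 and 1 respectively. Delivering the remaining quantities $2,3,4$ then costs $0,1,0$. Thus $1$ is not a period.

## 3 Components with a single relation

A *circuit* is a minimal linearly dependent set of columns. A component of type 0 is a single column or a circuit. A circuit satisfies a relation $\sum_j g_ja_j=0$ whose coefficients are nonzero integers with greatest common divisor 1. We put $\kappa=\operatorname{lcm}(|g_1|,\dots,|g_n|)$ for a circuit, and $\kappa=1$ for a single column.

We use the following result on L-convex functions [11, Section 7.7]. If $h:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ is submodular and $h(z+\mathbf 1)=h(z)$ for all $z$, then $h$ is the restriction to $\mathbb Z^n$ of its closed convex hull.

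**Proposition 3.1.** *For a component of type 0, $\kappa$ is a period for every horizon.*

*Proof.* Change signs so that all $g_j>0$. A single column $a$ is treated as the pair $(a,-a)$ with $g=(1,1)$. Put $F_t(y,\xi)=Q(t,Ay,\xi)$ for $y\in\mathbb Z^n$.

We show that $F_t(\cdot,\xi)$ is submodular, following Topkis [15]. The function $F_T$ is the indicator of a set $y^0+\mathbb Zg$. This set is totally ordered, so $F_T$ is submodular. Next,

$$
F_t(y,\xi)=\min_{y'\in\mathbb Z^n}\Big\{\sum_jf_{t,j}(\xi,y'_j-y_j)+\mathbb E[F_{t+1}(y',\xi_{t+1})\mid\xi_t=\xi]\Big\}.
$$

A convex function of the difference of two variables is submodular. By induction, the expression in braces is therefore submodular in $(y,y')$, and partial minimization preserves this property.

Fix $y$ and let $h(z)=F_t(y+(g_1z_1,\dots,g_nz_n),\xi)$. This function is submodular and invariant under $z\mapsto z+\mathbf 1$, so it agrees with its closed convex hull on $\mathbb Z^n$. The hull is convex and periodic in the direction $\mathbf 1$, hence constant in that direction. It therefore factors through the map $z\mapsto\sum_jz_jg_ja_j$, whose kernel is $\mathbb R\mathbf 1$. Thus $Q(t,\cdot,\xi)$ agrees with a convex function on $Ay+\sum_j\mathbb Zg_ja_j$, a set which contains $Ay+\kappa\Lambda$. $\square$

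**Example 3.2** (Example 2.3 continued). With sizes 2 and 3, the Bellman functions are convex on the six classes modulo 6, however long the horizon. For one contract with two sizes $\sigma,\sigma'$, the proof also allows an interval constraint on $x_T$ and any convex final cost, because a convex function of $\sigma y_1-\sigma'y_2$ is submodular.

## 4 Exchange of decisions and upper bounds

Fix an instance and an initial state $\xi_0$ of the chain, and write $Q=Q(0,\cdot,\xi_0)$.

A *transfer of value $s$* is an adapted process $w=(w_t)_{t<T}$ in $\mathbb Z^n$ such that $\sum_tAw_t=s$ almost surely. A *part* of $w$ is a transfer $w'$ such that each $w'_{t,j}$ lies between $0$ and $w_{t,j}$. Suppose that every transfer of value $x'-x$ has a part of value $v$. Then

$$
Q(x+v)+Q(x'-v)\le Q(x)+Q(x').\tag{3}
$$

To see this, assume the right-hand side finite, and let $u,u'$ be optimal policies from $x,x'$. Take a part $w'$ of $u-u'$ of value $v$. The policies $u-w'$ and $u'+w'$ are feasible from $x+v$ and $x'-v$. By convexity of the $f_{t,j}$, their total cost is at most that of $u$ and $u'$.

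This exchange is standard in the theory of Graver bases, and a related decomposition property underlies [10]. Our task is to choose the part without anticipating the future.

If (3) holds for all $x$ and all $x'=x+kv$ with $k\ge2$, then each function $i\mapsto Q(x+iv)$ is convex. Indeed, its domain is then an interval, and its second differences are nonnegative.

### 4.1 Case of rank one

**Proposition 4.1.** *Let $\Lambda=\mathbb Z$, let the $a_j$ be positive, and put $L=\operatorname{lcm}(a_1,\dots,a_n)$. Then $nLT$ is a period for horizon $T$.*

*Proof.* Put $M=nLT$, and let $w$ be a transfer of value at least $M$. In every scenario, some pair $(t,j)$ satisfies $a_jw_{t,j}\ge L$. Set $w'_{t,j}=L/a_j$ at the lexicographically first such pair, and $w'=0$ elsewhere. This process is adapted, and is a part of value $L$.

From a transfer of value at least $2M$ we can remove $nT$ such parts in succession. Their sum is a part of value $M$. So (3) holds with $v=M$ whenever $x'-x\ge2M$. $\square$

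### 4.2 Case of arbitrary rank

Assume $\Lambda=\mathbb Z^m$. An *elimination sequence* is a chain $\mathcal N_0\subset\mathcal N_1\subset\cdots$ of finite sets of integer linear forms, each closed under negation, with two properties:

- $\mathcal N_0$ spans the dual space;
- if $\nu,\nu'\in\mathcal N_k$ and a column $a$ satisfies $\nu a>0>\nu'a$, then $|\nu'a|\,\nu+(\nu a)\,\nu'$ is zero or a positive multiple of an element of $\mathcal N_{k+1}$.

We write $y\preceq_ks$ if $\nu y$ lies between $0$ and $\nu s$ for every $\nu\in\mathcal N_k$. Equivalently, $\nu y\le(\nu s)^+$ for every $\nu\in\mathcal N_k$.

Put $S=nT$. Let $\ell$ be the least common multiple of the nonzero numbers $|\nu a_j|$ with $\nu\in\mathcal N_S$. Let $H$ be the largest absolute value of a coefficient of a form in $\mathcal N_S$.

**Lemma 4.2.** *Let $0\le k<S$, $y\in\ell^{k+1}\mathbb Z^m$ and $2^{k+1}y\preceq_{k+1}s$. For every column $a$ and every integer $w$, there is an integer $w'$ between $0$ and $w$ such that*

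$$
y-w'a\in\ell^k\mathbb Z^m,\qquad 2^k(y-w'a)\preceq_ks-wa .
$$

*Proof.* Let $P$ be the set of $z\in\mathbb R^m$ such that $z-\theta a\preceq_ks-wa$ for some real $\theta$ between $0$ and $w$. Fourier–Motzkin elimination of $\theta$ describes $P$ by inequalities $\nu z\le\beta$ with $\nu\in\mathcal N_{k+1}$. Since $P$ contains $0$ and $s$, each of them has $\beta\ge(\nu s)^+$. Hence $2^{k+1}y\in P$. In other words, there is a real $\lambda$ between $0$ and $w/2^{k+1}$ with

$$
2^{k+1}(y-\lambda a)\preceq_ks-wa.\tag{4}
$$

Let $w'$ be a multiple of $\ell^k$ nearest to $\lambda$. Then $y-w'a\in\ell^k\mathbb Z^m$. For every $\lambda_0\in\ell^k\mathbb Z$ we have $|w'-\lambda|\le|\lambda_0-\lambda|$, so $w'-\lambda_0$ lies between $0$ and $2(\lambda-\lambda_0)$.

Taking $\lambda_0=0$ shows that $w'$ lies between $0$ and $w$. If $\nu\in\mathcal N_k$ and $\nu a\ne0$, we may take $\lambda_0=\nu y/\nu a$. This shows that $\nu(y-w'a)$ lies between $0$ and $2\nu(y-\lambda a)$, which is also true when $\nu a=0$. Together with (4), this gives the claim. $\square$

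**Lemma 4.3.** *Put $M_0=(2\ell)^S$. If $v\in M_0\mathbb Z^m$ and $2v\preceq_Sx'-x$, then (3) holds.*

*Proof.* Let $y=v/2^S$, and let $w$ be a transfer of value $s$ with $v\preceq_Ss$. Read the $S$ entries $w_{t,j}$ in chronological order, and apply Lemma 4.2 with $k=S-1,\dots,0$. After each step, replace $(y,s)$ by $(y-w'_{t,j}a_j,\ s-w_{t,j}a_j)$. Each choice depends only on entries already read, so $w'$ is adapted. At the end the remaining $s$ is zero, and so the remaining $y$ is zero, since $\mathcal N_0$ spans. Thus $w$ has a part of value $v/2^S$.

If $2v\preceq_Ss$, then $v\preceq_Ss-iv/2^S$ for $0\le i<2^S$. We can therefore remove $2^S$ such parts in succession, and their sum is a part of value $v$. $\square$

In particular, $Q$ is convex along every line of every class modulo $M_0$. A further factor gives convexity on whole classes.

**Proposition 4.4.** *Put $R=2m(mH)^m$ and $R_1=(m+1)!\,R^m$. Then $M=(2\ell)^{nT}R_1!$ is a period for horizon $T$.*

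*Proof.* We first show that every $z\in\mathbb Z^m$ with $\|z\|_\infty\ge R$ admits a nonzero integer vector $\gamma$ with $2\gamma\preceq_Sz$. Consider the cone of vectors on which each $\nu\in\mathcal N_S$ either vanishes or has the sign of $\nu z$. It is pointed, and by Cramer's rule its extreme rays have integer generators of maximum norm at most $(mH)^m$. Write $z=\sum_i\mu_i\gamma_i$ with $\mu_i\ge0$ and at most $m$ such generators. Some $\mu_i$ is at least 2, and $\gamma=\gamma_i$ has the required property.

Suppose now that convexity modulo $M$ fails at $x$. The weights of the offending combination may be taken rational. So $x$ is the average of points $x^1,\dots,x^K\in x+M\mathbb Z^m$, not necessarily distinct, with $\sum_iQ(x^i)<KQ(x)$. Among such $K$-tuples choose one minimizing $\sum_i\Psi(x^i)$, where $\Psi(y)=\sum_{\nu\in\mathcal N_0}(\nu y)^2$.

Assume that $x^j-x^i=Mz$ with $\|z\|_\infty\ge R$, and take $\gamma$ as above. Replace $x^i,x^j$ by $x^i+M\gamma,\ x^j-M\gamma$. By Lemma 4.3, the sum of the values of $Q$ does not increase. The sum of the values of $\Psi$ decreases by

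$$
2M^2\sum_{\nu\in\mathcal N_0}(\nu\gamma)(\nu z-\nu\gamma)>0,
$$

which contradicts minimality. Hence $x^i=x+Mz^i$ with $\|z^i\|_\infty<R$ for all $i$.

Take a basic optimal solution of the linear program

$$
\min\Big\{\sum_i\lambda_iQ(x^i):\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iz^i=0\Big\}.
$$

Its value is less than $Q(x)$. After renumbering, Cramer's rule shows that its nonzero weights are proportional to positive integers $k_1,\dots,k_h$ with sum at most $R_1$. The partial averages

$$
\bar x^j=\frac{k_1x^1+\dots+k_jx^j}{k_1+\dots+k_j}
$$

therefore belong to $x+M_0\mathbb Z^m$. Moreover $\bar x^j$ lies on the segment $[\bar x^{j-1},x^j]$, and $\bar x^h=x$. Convexity along lines, applied successively, gives $Q(x)\le\sum_i\lambda_iQ(x^i)$. This is a contradiction. $\square$

**Corollary 4.5.** *For every $A$ we have $M_T(A)\le2^{2^{2^{O(T)}}}$. For a component of type 2 we have $M_T(A)\le2^{O(T)}$.*

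*Proof.* Start with the coordinate forms and their opposites, and add all required combinations at each step. If $\Delta$ bounds the entries of $A$ in absolute value, the largest coefficient $H_k$ in $\mathcal N_k$ satisfies $H_{k+1}\le2m\Delta H_k^2$. Thus $H\le(2m\Delta)^{2^{nT}}$ and $\ell\le(m\Delta H)!$. Proposition 4.4 gives the first bound.

For the second, it suffices to find a constant elimination sequence, since $\ell$ and $R_1$ are then independent of $T$.

If $r=2$, take all primitive forms that vanish on some column. Each required combination vanishes on a column, so it is a multiple of one of them.

If $d=r+1$, the directions form a circuit. Identify their span with $\mathbb Q^{r+1}/\mathbb Q\mathbf 1$ so that they become the coordinate directions. Take the primitive forms proportional to the differences $x_i-x_j$. Eliminating $x_l$ between $x_l-x_j$ and $x_i-x_l$ gives $x_i-x_j$, as required. $\square$

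## 5 Zero-cost sets and lower bounds

### 5.1 Constructible sets and lattices

Let $\mathcal Z_0$ be the family of singletons of $\Lambda$. Let $\mathcal Z_{k+1}$ consist of the intersections of finitely many (at least one) sets of the form $Z+AB$, where $Z\in\mathcal Z_k$ and $B$ is a bounded box of $\mathbb Z^n$. These families increase with $k$ and consist of finite sets. They are invariant under negation and under translation by $\Lambda$.

**Lemma 5.1.** *Let $M$ be a period for horizon $T\ge2$, let $Z\in\mathcal Z_{T-1}$, and let $v\in\Lambda$. If $Z$ contains $0$ and $\omega Mv$ for some integer $\omega\ge1$, then it contains $Mv$.*

*Proof.* Unfold the definition of $Z$ into a tree. The root, at time 0, carries $Z$. A node carrying $\bigcap_i(Z_i+AB_i)$ has one child for each $i$, which carries the set $Z_i$ and the box $B_i$. By translating the last boxes, we may assume that all nodes at time $T-1$ carry the set $\{0\}$.

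Let the Markov chain move to a uniformly chosen child, and take $b=0$. Stage 0 is idle. At later stages the decision ranges over a fixed cube that contains all the boxes $-B_i$. Its cost at a node with box $B_i$ is the $\ell_1$ distance from $-u$ to $B_i$. By Section 2, this is an instance of (1) up to additive constants.

By backward induction, the Bellman function at a node $(Z_i,B_i)$ is nonnegative and vanishes exactly on $Z_i+AB_i$. At the root it vanishes exactly on $Z$. Convexity modulo $M$ gives the conclusion. $\square$

Similarly, let $\mathcal L_0$ contain only the zero subgroup of $\Lambda$. Let $\mathcal L_{k+1}$ consist of the finite intersections of groups $\Gamma+\sum_{j\in J}\mathbb Za_j$, where $\Gamma\in\mathcal L_k$ and $J\subset\{1,\dots,n\}$.

**Corollary 5.2.** *Let $M$ be a period for horizon $T\ge2$, and let $\Gamma\in\mathcal L_{T-1}$. If $v\in\Lambda$ has finite order $\omega$ modulo $\Gamma$, then $\omega$ divides $M$.*

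*Proof.* Replace $\mathbb Z$ by $\{-K,\dots,K\}$ throughout the construction of $\Gamma$. This gives sets in $\mathcal Z_{T-1}$ that increase to $\Gamma$ as $K\to\infty$. One of them contains $0$ and $\omega Mv$, so $Mv\in\Gamma$ by Lemma 5.1. $\square$

For $s\in\Lambda$ and $k\ge1$, let $Z_k(s)$ be the smallest member of $\mathcal Z_k$ that contains $0$ and $s$. It exists, because $\mathcal Z_k$ consists of finite sets and is closed under intersection, and because $A[0,w]\in\mathcal Z_1$ contains $0$ and $s$ when $Aw=s$. Here $[0,w]$ is the integer box with opposite corners $0$ and $w$. The sets $Z_k(s)$ decrease with $k$, and minimality gives

$$
Z_k(s)=s-Z_k(s)=-Z_k(-s),\qquad Z_{k+1}(s)\subset Z_k(s-Aw)+A[0,w]\quad(w\in\mathbb Z^n).\tag{5}
$$

By Lemma 5.1, $M$ is not a period for horizon $k+1$ if $Z_k(2Mv)=\{0,2Mv\}$ for some nonzero $v\in\Lambda$.

**Lemma 5.3.** *Let $A$ have rank $r$, and let the linear form $\nu$ vanish on $r-1$ independent columns. If $k\ge n-r+1$ and $p\in Z_k(s)$, then $\nu p$ lies between $0$ and $\nu s$.*

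*Proof.* Order the columns so that $a_1,\dots,a_r$ are independent and $\nu$ vanishes on the first $r-1$ of them. Let $\Lambda_j$ be the group generated by $a_1,\dots,a_j$. Note that $Z_k(s)\subset\Lambda_j$ whenever $s\in\Lambda_j$. We prove the claim for $s\in\Lambda_j$ and $k=j-r+1$, by induction on $j\ge r$.

For $j=r$, it follows from $Z_1(s)\subset A[0,w]$, with $w$ supported on the first $r$ columns.

For the induction step, let $a=a_{j+1}$ have order $\omega$ modulo $\Lambda_j$. Write $s=s'+la$ with $s'\in\Lambda_j$ and $0\le l<\omega$. We may assume $l>0$. Put $s''=s'+\omega a\in\Lambda_j$. By (5), any $p\in Z_{k+1}(s)$ can be written as

$$
p=p'+ia=p''-i'a,\qquad p'\in Z_k(s'),\quad p''\in Z_k(s''),\quad 0\le i\le l,\quad 0\le i'\le\omega-l .
$$

Since $p''-p'\in\Lambda_j$, the pair $(i,i')$ is $(0,0)$ or $(l,\omega-l)$. Accordingly, $p$ or $s-p$ belongs to $Z_k(s')\cap Z_k(s'')$. Its image under $\nu$ lies between $0$ and $\nu s'$, and also between $0$ and $\nu s''$. As $s$ is on the segment $[s',s'']$, this image lies between $0$ and $\nu s$. In both cases the claim follows for $p$. $\square$

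In each of the four cases below, Lemma 2.2 allows us to discard the columns that are not used.

### 5.2 Case of three parallel columns

**Proposition 5.4.** *If $A$ has three parallel columns, then $M_T(A)\ge(T-2)/2$.*

*Proof.* We may assume that $\Lambda=\mathbb Z$ and that $A$ consists of three distinct positive integers. We show by induction that $Z_{s+2}(s)=\{0,s\}$ for $s\ge1$. By Lemma 5.3 this set lies in $[0,s]$, which settles $s=1$.

Suppose that $p\in Z_{s+2}(s)$ with $0<p<s$. Choose a column $a\notin\{p,s-p\}$. By (5), one of $p$ and $s-p$ belongs to $Z_{s+1}(s-a)$, and by symmetry we may assume it is $p$. Lemma 5.3 and the choice of $a$ give $0<p<s-a$. This contradicts the induction hypothesis.

Taking $s=2M$, we see that $M$ is not a period when $T\ge2M+3$. $\square$

**Example 5.5** (Example 2.3 continued). Add a cargo of size 1. Then $(T-2)/2\le M_T\le18T$. The first step of the mechanism is the identity

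$$
(\{0,1\}+\{0,3\})\cap\{0,2,4\}=\{0,4\}.
$$

One scenario offers free cargoes of sizes 1 and 3, and another offers two free cargoes of size 2. A remaining quantity of 0 or 4 costs nothing in either scenario, while every quantity in between is costly in at least one.

### 5.3 Case of a circuit with a doubled direction

**Proposition 5.6.** *Suppose that $A$ contains a circuit $a_0,\dots,a_r$ with $r\ge2$, and a further column $a_0'$ parallel to $a_0$. Then $M_T(A)\ge c\,2^{T/2}$ for some $c>0$.*

*Proof.* After sign changes, identify the span of these columns with $\mathbb Q^{r+1}/\mathbb Q\mathbf 1$ so that $a_i=\sigma_ie_i$ and $a_0'=\sigma_0'e_0$. Here the $\sigma_i$ and $\sigma_0'$ are positive integers, and $\sigma_0'\ne\sigma_0$. Lemma 5.3 applies to all the forms $\nu_{ij}x=x_i-x_j$.

*Step 1: a qualitative statement.* Let $Z(s)=\bigcap_kZ_k(s)$. This equals $Z_k(s)$ for large $k$, since the sets are finite and decreasing. Call $(p,q)$ a *splitting* if $p\in Z(p+q)$. The set of splittings is invariant under negation and under exchange of $p$ and $q$. Lemma 5.3 and (5) show that every splitting has two properties:

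- (a) $(\nu_{ij}p)(\nu_{ij}q)\ge0$ for all $i,j$;
- (b) if $a$ or $-a$ is a column, then $(p-a,q)$ or $(p,q-a)$ is a splitting.

For $j\ne0$, call a splitting *$j$-mixed* if $\nu_{0j}p>0$ and $\nu_{0j}q>0$. We claim that there is none.

Consider a $j$-mixed splitting with $\nu_{0j}(p+q)$ minimal, and apply (b) with $a=a_0$, $a_0'$ or $-a_j$. The resulting splitting is not $j$-mixed. By (a), the member that was modified must now be annihilated by $\nu_{0j}$. Hence

$$
\{\nu_{0j}p,\nu_{0j}q\}=\{\sigma_0,\sigma_0'\}\ni\sigma_j .
$$

In particular, for any index $j\neq 0$, every $j$-mixed splitting has $\nu_{0j}(p+q)>\sigma_j$.

Take such a minimal splitting, with $\nu_{0j}p=\sigma_0$ and $\nu_{0j}q=\sigma_0'$, and choose $l\notin\{0,j\}$. Applying (b) with $\pm a_l$ does not change the values of $\nu_{0j}$. By doing so repeatedly, we can arrange that $0<\nu_{0l}(p+q)\le\sigma_l$. The splitting is then not $l$-mixed. So one of $\nu_{0l}p,\ \nu_{0l}q$ is zero and the other is positive. The pairs $(p,a_0)$ and $(q,a_0')$ play symmetric roles, so assume $\nu_{0l}p=0$.

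Now apply (b) with $a_0$. As above, the modified member must be annihilated by $\nu_{0j}$, so the new splitting is $(p-a_0,q)$. But $\nu_{0l}(p-a_0)<0<\nu_{0l}q$, contrary to (a). The claim is proved.

Let $L$ be a common multiple of the $\sigma_i$, and let $N\ge1$. The set $Z(NLe_i)$ lies on the segment $[0,NLe_i]$. An interior point would give, up to negation, a $j$-mixed splitting for some $j$. Hence there is a least integer $k(N)$ such that

$$
Z_{k(N)}(NLe_i)=\{0,NLe_i\}\quad\text{for all } i.
$$

*Step 2: bisection.* Let $N=N_1+N_2$ with $N_1,N_2\ge1$, and let $k\ge\max(k(N_1),k(N_2))$. Take distinct indices $i,j,l$ and a point $p\in Z_{k+2}(NLe_i)$. Put $s'=NLe_i+N_1Le_l$. By (5), there is $p'\in Z_{k+1}(s')$ with $\nu_{ij}p'=\nu_{ij}p$. We have

$$
s'-N_1Le_l\in\mathbb Za_i,\qquad s'-N_2Le_i=-N_1L\sum_{h\ne i,l}e_h\in\sum_{h\ne i,l}\mathbb Za_h .
$$

Two further uses of (5) give $\nu_{lj}p'\in\{0,N_1L\}$ and $\nu_{il}p'\in\{0,N_2L\}$. Therefore

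$$
\nu_{ij}p\in\{0,\ N_1L,\ N_2L,\ NL\}.
$$

For $N\ge4$, apply this with $N_1=\lfloor N/2\rfloor$ and with $N_1=\lfloor N/2\rfloor-1$. The only values common to the two lists are $0$ and $NL$. Since $p$ is a multiple of $e_i$, we obtain

$$
k(N)\le2+\max\{k(N'):1\le N'\le\lceil N/2\rceil+1\}.
$$

By induction, $k(N)\le\max(k(1),k(2),k(3))+2h$ for $N\le2^h+2$. A period $M$ for horizon $T$ must satisfy $T\le k(2M)\le2\log_2M+O(1)$. $\square$

### 5.4 Case of four directions in a plane

**Proposition 5.7.** *If $A$ has four pairwise nonparallel columns in a plane, then $M_T(A)\ge2^{\Omega(T)}$.*

*Proof.* Call the columns $a_1,\dots,a_4$. Project $\mathbb Qa_1$ onto $\mathbb Qa_2$ along $a_3$, and then back onto $\mathbb Qa_1$ along $a_4$. The composite is multiplication by a cross-ratio $\lambda\notin\{0,1\}$ of the four directions. Permutations of the columns can replace $\lambda$ by $1/\lambda$ or $1-\lambda$, so we may assume $|\lambda|>1$. Put $\Gamma_0=\mathbb Za_1$ and

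$$
\Gamma_{k+1}=\Big(\big((\Gamma_k+\mathbb Za_3)\cap\mathbb Za_2\big)+\mathbb Za_4\Big)\cap\mathbb Za_1 .
$$

Then $\Gamma_k\in\mathcal L_{2k+1}$ is a nonzero subgroup of $\mathbb Za_1$, and $\Gamma_{k+1}\subset\lambda\Gamma_k$. The order of $a_1$ modulo $\Gamma_k$ is thus finite and at least $|\lambda|^k$. Corollary 5.2 concludes. $\square$

### 5.5 Case of a component of type 3

We carry out arithmetic by intersections and projections, in the manner of von Staudt's constructions in projective geometry. The restriction here is that we may project only along the given columns. Forcing divisibility by a large least common multiple is also the idea behind the lower bound in [7].

**Proposition 5.8.** *If $A$ has a component of type 3, then $M_T(A)\ge2^{2^{2^{\Omega(T)}}}$.*

*Proof. Step 1: reduction to five directions.* Keep one column from each direction of the component. The resulting set $E$ is still a single component. Thus any two of its elements lie in a common circuit [13, Chapter 4].

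There is a circuit $C\subset E$ with at least four elements. Otherwise, take independent $a,a',a''\in E$, and circuits $\{a,a',\tilde a'\}$ and $\{a,a'',\tilde a''\}$. Then $\{a',\tilde a',a'',\tilde a''\}$ is a circuit with four elements, a contradiction.

Since $d\ge r+2$, the set $E\setminus C$ is nonempty. Its span meets that of $C$ nontrivially, because $E$ is a single component. Let $J\subset E\setminus C$ be minimal with this property. Then $J$ is independent, the two spans meet in a line $\mathbb Qz$, and $z$ has a nonzero coefficient on each element of $J$.

If $z$ is parallel to some $a\in C$, then $|J|\ge2$ and $(C\setminus\{a\})\cup J$ is a circuit whose span contains $a$. In that case replace $C$ by this circuit, and $J$ by $\{a\}$. So we may assume that $z$ is parallel to no element of $C$.

Identify the span of $C$ with $\mathbb Q^C/\mathbb Q\mathbf 1$, its columns being multiples of the coordinate vectors. The coordinates of $z$ then take at least three values, or take two values at least twice each. Choose four coordinates, labelled $1,\dots,4$, on which this remains true.

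Let $W$ be spanned by the other elements of $C$ and by all elements of $J$ but one. Modulo $W$, the span of $C$ becomes $V=\mathbb Q^4/\mathbb Q\mathbf 1$. Five columns have the directions $e_1,\dots,e_4$ and $z$ in $V$.

Say that a subspace of $V$ has *depth at most $k$* if its preimage in $\mathbb Q^m$ is the rational span of a group in $\mathcal L_k$. Taking rational spans commutes with sums and finite intersections of subgroups. Hence $\{0\}$ has depth at most 1, intersections do not increase the depth, and adding one of the five directions increases it by at most 1.

*Step 2: arithmetic.* For $\{i,j,h,l\}=\{1,2,3,4\}$ and $\alpha\in\mathbb Q$, put

$$
E_{ij}=\{x_i=x_j\}=\mathbb Qe_h+\mathbb Qe_l,\qquad P_{ijh}(\alpha)=\{x_j-x_i=\alpha(x_h-x_i)\}.
$$

Intersecting $P_{ijh}(\alpha)$ with $E_{jl}$ and then adding $\mathbb Qe_j$ replaces the index $j$ by the unused index $l$. The same works for $i$ and $h$. So any triple of indices can be changed into any other at a bounded cost in depth. Let $D(\alpha)$ be the least common bound on the depths of all the planes $P_{ijh}(\alpha)$. We have

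$$
\begin{gathered}
P_{ijh}(\alpha\beta)=\big(P_{ijl}(\alpha)\cap P_{ilh}(\beta)\big)+\mathbb Qe_l,\\
P_{ijh}(1-\alpha)=P_{hji}(\alpha),\qquad P_{ijh}(1/\alpha)=P_{ihj}(\alpha)\quad(\alpha\ne0).
\end{gathered}
$$

Consequently products, inverses and differences $\alpha-\beta=\alpha(1-\beta/\alpha)$, with $\alpha\ne0$, each add only a constant to the largest depth of their arguments. Also $D(1)<\infty$, since $P_{ijh}(1)=E_{jh}$.

Some $\alpha\notin\{0,1\}$ has finite depth. If $z_i,z_j,z_h$ are distinct, then $\mathbb Qz+\mathbb Qe_l$ is a plane $P_{ijh}(\alpha)$ with such an $\alpha$. Otherwise we may assume $z=(1,1,0,0)$. Then

$$
\big((E_{13}\cap E_{24})+\mathbb Qz\big)\cap E_{23}=\mathbb Q(2,1,1,0),
$$

and adding $\mathbb Qe_3$ gives $P_{412}(2)$.

It follows that $-1=(1-\alpha)/(\alpha-1)$ has finite depth, so sums also cost only a constant. Every positive integer $N\le B^2$ can be written as $N_1B+N_0$ with $0\le N_0,N_1\le B$, where vanishing terms are omitted. By induction on $k$,

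$$
D(N)=O(k+1)\qquad\text{for }1\le N\le2^{2^k}.
$$

*Step 3: divisibility.* Let $a_2,a_3$ be the columns with directions $e_2,e_3$. Lift the forms $x_2-x_1$ and $x_3-x_1$ to linear forms on $\mathbb Q^m$ that vanish on $W$. Multiply both by the same positive integer, to obtain forms $\varphi_2,\varphi_3$ that are integer on $\Lambda$. These do not depend on $N$, and $\varphi_2(a_3)=0\ne\varphi_2(a_2)$.

For $1\le N\le2^{2^k}$, take $\Gamma\in\mathcal L_{O(k+1)}$ spanning the preimage of $P_{123}(N)$. On $\Gamma$ we have $\varphi_2=N\varphi_3$. Hence $\varphi_2$ is divisible by $N$ on $\Gamma'=\Gamma+\mathbb Za_3$. Since $e_3\notin P_{123}(N)$, the group $\Gamma'$ spans the preimage of $V$. So $a_2$ has a finite order $\omega$ modulo $\Gamma'$, and $N$ divides $\omega\varphi_2(a_2)$.

By Corollary 5.2, for some $k=\Omega(T)$ the nonzero integer $M_T(A)\,\varphi_2(a_2)$ is divisible by every $N\le2^{2^k}$. Finally, $\operatorname{lcm}(1,\dots,N)\ge2^N$ for all large $N$ [12]. $\square$

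### 5.6 The classification

**Theorem 5.9.** *Consider problem (1) under Assumption 1.1, and let $\tau$ be the highest type of a component of $A$. The following statements hold, with asymptotics as $T\to\infty$ and constants depending only on $A$.*

- *If $\tau=0$, then for every $T\ge2$, $M_T(A)$ is the least common multiple of the numbers $\kappa$ of the components.*
- *If $\tau=1$, then $M_T(A)=\Theta(T)$.*
- *If $\tau=2$, then $\log M_T(A)=\Theta(T)$.*
- *If $\tau=3$, then $\log\log\log M_T(A)=\Theta(T)$.*

*Proof.* The upper bounds follow from Lemma 2.2, Propositions 3.1 and 4.1, and Corollary 4.5. When $\tau=1$, the periods found for the components all divide one fixed multiple of $T$.

We turn to the lower bounds. In a circuit, $a_i$ has order $|g_i|$ modulo the group $\sum_{j\ne i}\mathbb Za_j\in\mathcal L_1$. By Corollary 5.2, $\kappa$ divides every period when $T\ge2$. This settles $\tau=0$. Proposition 5.4 settles $\tau=1$.

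A component of type 2 has $d\ge r+1$. If $d=r+1$, its directions form a circuit, and one of them carries two columns, so Proposition 5.6 applies. Otherwise $r=2$ and $d\ge4$, so Proposition 5.7 applies. Finally, Proposition 5.8 settles $\tau=3$. $\square$

**Remark 5.10.** The unboundedness for $\tau\ge1$ does not require large capacities at each stage. The binary variables of Section 2 can be spread over consecutive stages during which the chain does not branch. Hence, for every $M$, some instance with at most one binary decision per stage has a Bellman function that is not convex modulo $M$.

**Remark 5.11.** A box constraint on $x_T$, with a separable convex final cost, can be modelled by one extra stage whose columns are unit vectors. The upper bounds then apply to the enlarged matrix.

## 6 Application to LNG portfolios

Let the state record the quantity loaded or delivered at each port, and let the final totals be firm. A cargo of size $\sigma$ from producer $i$ to consumer $j$ has the column $\sigma(e_i+e_j)$. Theorem 5.9 gives Table 2, in which all routes are open.

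| Portfolio | $(r,d,n)$ | Least period |
|---|---|---|
| One route, two sizes | $(1,1,2)$ | bounded |
| One route, three sizes | $(1,1,3)$ | $\Theta(T)$ |
| Two producers, two consumers, one size | $(3,4,4)$ | $1$ |
| Two producers, two consumers, two sizes | $(3,4,8)$ | $2^{\Theta(T)}$ |
| Two producers, three consumers, one size | $(4,6,6)$ | $2^{2^{2^{\Theta(T)}}}$ |

Table 2: Periods of small portfolios.

In the last line the matrix is totally unimodular once the cargo is taken as the unit. With deterministic prices, its Bellman functions are therefore convex modulo 1. The triply exponential period is entirely due to the randomness of the prices. By Lemma 2.2, it persists in every larger portfolio.

The numerical test of [4] uses cargoes of 2.9 and 3.4 TBtu. For a single contract with these two sizes, Example 3.2 gives convexity along steps of 98.6 TBtu at every horizon. This step exceeds the annual quantities in that test. A bounded period is thus useful in computations only when the sizes are small multiples of a common lot.

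## 7 Conclusion

For problem (1), convex cuts kept separately on residue classes represent the Bellman functions exactly, provided that the modulus is a period. A period independent of the horizon exists precisely when every component of the matrix is a single column or a circuit. In every other case the least period grows linearly, exponentially or triply exponentially, and no matrix gives an intermediate rate. We have not determined the constants in these rates. We have also not treated stagewise independent prices, since our lower bounds use the memory of the Markov chain.
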